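\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\dm}{\mathrm{d}}

\title{\LARGE Staggered Quantizers on the Circle at Perfect Perceptual Quality: Fixed-Rate Optimality for Every Monotone Distortion, and Exact Limits with Entropy Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Tian computed the squared error of $N$ staggered $L$-level quantizers for the uniform source on the circle at perfect perceptual quality. Zou, Hussein, and Chen recently proved that this value is optimal among codes with $L$ messages and $N$ equally likely seeds. We strengthen these results for the same source. At fixed rate, staggered quantizers minimize the probability of exceeding every error threshold simultaneously, so they are optimal for every distortion that is nondecreasing in the distance. When only the entropies of the message and the seed are bounded, by $\ln L$ and $\ln N$, they remain optimal for nondecreasing convex functions of the angular error, and they are the unique optimum for squared error. For squared error and $N$ equally likely seeds, we determine the whole entropy-distortion tradeoff with time-sharing. Finally, we construct codes with $N\ge2$ unequally likely seeds that beat this tradeoff, and we prove that they are exactly optimal on an interval of low rates.
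\end{abstract}

\section{Introduction}

A lossy compressor for visual content is expected to produce outputs that are close to the source and that also look natural. The rate-distortion-perception (RDP) framework \cite{blau} expresses the second requirement as a constraint on the distribution of the reconstruction. Its strictest form, perfect perceptual quality, asks for this distribution to equal that of the source. Randomness shared by the encoder and the decoder then becomes a useful resource. Its value is well understood for long blocks \cite{saldi,wagner}, but much less so when samples are quantized one at a time.

The uniform source on the unit circle is the standard test case for the one-shot problem. Theis and Agustsson \cite{theis} used it to show the benefit of dithering. Zhou and Tian \cite[Thm.~1]{zhou} showed that $N$ staggered quantizers with $L$ levels achieve rate $\ln L$ and squared error
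\begin{equation}
2-2\gamma_{L,N},\qquad \gamma_{L,N}\triangleq s\Big(\frac1L\Big)s\Big(\frac1{LN}\Big),\qquad s(p)\triangleq\frac{\sin\pi p}{\pi p}.\label{eq:ZT}
\end{equation}
They also gave the optimal entropy-distortion tradeoff for unlimited common randomness \cite[Thm.~3]{zhou}. Hussein et al.\ \cite{hussein} extended the construction to Wasserstein perception constraints. The closest result to ours is due to Zou, Hussein, and Chen \cite[Thm.~4]{zou}. They proved that this construction minimizes the squared error, under every such constraint, among codes with $L$ messages and $N$ equally likely seeds.

That converse uses the orthogonality principle and a count of the messages, and so two questions remain. Is staggering optimal only because the distortion is quadratic? Does it stay optimal when indices are entropy coded, so that a competing code can use any number of cells and seeds of unequal probabilities? Entropy-coded quantization was studied on the interval in \cite{gyorgy} and on the circle in \cite{bhadane}, in both cases without a perception constraint or common randomness.

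In this work we answer both questions for the uniform source on the circle at perfect perceptual quality. Theorem~\ref{thm:fixed} shows that, at fixed rate, staggered quantizers have the stochastically smallest error. Theorem~\ref{thm:entropy} replaces both alphabet constraints by entropy constraints, for squared error and for nondecreasing convex angular distortions. We then consider squared error at rates between the values $\ln L$. Theorem~\ref{thm:polygon} gives the optimal tradeoff with time-sharing for any number of equally likely seeds, which is the finite-randomness counterpart of \cite[Thm.~3]{zhou}. Theorem~\ref{thm:biased} shows that a biased seed with the same number $N\ge2$ of values does strictly better at some rates, and it gives the exact optimum at low rates.

\section{Backgrounds}

\subsection{One-shot codes with common randomness}

All logarithms are natural. The source is $X=(\cos2\pi\Theta,\sin2\pi\Theta)$, where $\Theta$ is uniform on $\Rb/\Zb$. Arc lengths are thus measured as fractions of the circle. A \emph{code} consists of a seed $W$ independent of $X$, a message $K$ drawn from a kernel $P_{K|X,W}$, and a reconstruction $\hat X$ drawn from a kernel $P_{\hat X|K,W}$. The alphabets of $W$ and $K$ are countable, and values of probability zero are discarded. Except in Corollary~\ref{cor:P} and the remark after it, we require $\hat X\stackrel{d}{=}X$.

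Let $\hat\Theta$ be the angle of $\hat X$, and let $\Delta\in[0,1/2]$ be the distance between $\Theta$ and $\hat\Theta$ in $\Rb/\Zb$. The rate, which we assume finite, and the squared error are
\[
R=H(K|W),\qquad D=\Eb\|X-\hat X\|^2=2-2\Gamma,\qquad \Gamma\triangleq\Eb\langle X,\hat X\rangle=\Eb\cos2\pi\Delta .
\]

We call $J=(K,W)$ the \emph{label}. For $j=(k,w)$, put
\[
q_w=\Pb(W=w),\quad p_j=\Pb(K=k|W=w),\quad r_j=q_wp_j,\quad x_j=1/p_j,\quad y_j=1/r_j .
\]
If $L_w$ is the number of messages used under seed $w$, then
\begin{equation}
\Eb x_J=\sum_wq_wL_w,\quad \Eb y_J=\sum_wL_w,\quad \Eb\ln x_J=H(K|W),\quad \Eb\ln y_J=H(K,W).\label{eq:moments}
\end{equation}

\subsection{Staggered quantizers}

In the \emph{$(L,N)$ staggered code} of \cite{zhou}, $W$ is uniform on $\{0,\dots,N-1\}$. Under seed $w$, the encoder sends $k\in\{0,\dots,L-1\}$ when $\Theta$ lies in the arc of length $1/L$ centered at $(kN+w)/(LN)$. The decoder samples uniformly from the concentric arc of length $1/(LN)$. These output arcs tile the circle, so $\hat X$ is uniform. For $L\ge2$, the angular error is distributed as
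\[
\Delta_{L,N}\triangleq\Big|\frac UL+\frac V{LN}\Big|,
\]
where, here and below, $U$ and $V$ are independent and uniform on $[-1/2,1/2]$. The case $L=1$ is trivial, since at rate zero $\hat X$ is independent of $X$.

\subsection{Two rearrangement facts}

We use two classical results. The first is the bathtub principle \cite[Thm.~1.14]{lieb}. Let $h$ be bounded and measurable on $\Rb/\Zb$. Among probability densities $f\le1/p$, the integral $\int fh$ is maximized by the uniform density on a set of measure $p$ where $h$ is largest. The maximizer is unique if the level sets of $h$ are null.

The second is the rearrangement inequality on the circle \cite{baernstein,friedberg}. For measurable $A,B\subset\Rb/\Zb$ and $t>0$, the measure of the set of pairs in $A\times B$ at distance at most $t$ does not decrease when $A$ and $B$ are replaced by concentric arcs of the same measures.

\section{Optimal quantization on the unit circle}

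\subsection{The contribution of a single label}

The message probability limits how well a label locates the source. The joint probability of the message and the seed limits how concentrated the reconstruction can be. This division of roles is familiar from \cite{saldi,wagner,zou}, and we apply it to each label separately. For $x,y\ge1$ and $0<t<1/2$, let $T_t(x,y)$ be the probability that $U/x+V/y$ is at distance more than $t$ from $\Zb$.

\begin{lemma}\label{lem:label}
For every label $j$ and $0<t<1/2$,
\[
\Pb(\Delta>t\,|\,J=j)\ge T_t(x_j,y_j),\qquad \Eb[\langle X,\hat X\rangle\,|\,J=j]\le s(p_j)s(r_j).
\]
If $p_j<1$, equality in the second bound requires $\Theta$ and $\hat\Theta$ to be conditionally uniform on concentric arcs of lengths $p_j$ and $r_j$.
\end{lemma}

\begin{proof}
Given $J=j$, the angles $\Theta$ and $\hat\Theta$ are independent. The density of $\Theta$ is $\Pb(K=k|\Theta=\theta,W=w)/p_j\le1/p_j$. The density of $\hat\Theta$ is at most $1/r_j$, because $\hat\Theta$ is unconditionally uniform. The probability that $\Delta\le t$ is linear in each density. Two applications of the bathtub principle replace the densities by uniform ones on sets of measures $p_j$ and $r_j$, without decreasing this probability. The rearrangement inequality then gives the first bound.

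For a unit vector $e$, the bathtub principle gives $\Eb[\langle X,e\rangle|J=j]\le s(p_j)$, with equality only for the arc centered at $e$. Hence $\|\Eb[X|J=j]\|\le s(p_j)$, a bound that appears in \cite{bhadane}. Likewise $\|\Eb[\hat X|J=j]\|\le s(r_j)$. The conditional correlation is the inner product of these two means, and the remaining claims follow.
\end{proof}

Suppose for the moment that the error does not wrap around the circle. Its tail probability is then $\tau_t(x,y)\triangleq\Pb(|U/x+V/y|>t)$. With $p=1/x$ and $r=1/y$, an area computation gives
\begin{equation}
\tau_t(x,y)=\begin{cases}
1-2t\min(x,y), & 2t\le|p-r|,\\[2pt]
\dfrac{(p+r-2t)^2}{4pr}=\dfrac{(x+y)^2}{4xy}-t(x+y)+t^2xy, & |p-r|\le2t\le p+r,\\[6pt]
0,& p+r\le2t .
\end{cases}\label{eq:tau}
\end{equation}
No wrapping occurs on $\Omega\triangleq\{(x,y)\in[1,\infty)^2:1/x+1/y\le1\}$, so $T_t=\tau_t$ there. The key observation is that $\tau_t$ is convex in the \emph{reciprocal} arc lengths, and that its tangent planes on $\Omega$ remain lower bounds after wrapping.

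\begin{lemma}\label{lem:plane}
Let $0<t<1/2$. The function $\tau_t$ is continuously differentiable, convex, and nonincreasing in each variable on $(0,\infty)^2$. Its tangent plane $\Lambda$ at any $(x_0,y_0)\in\Omega$ satisfies $\Lambda\le T_t$ on $[1,\infty)^2$. If $1/x_0+1/y_0=1$, then $\Lambda(1,1)=1-2t$.
\end{lemma}

\begin{proof}
In the middle region of \eqref{eq:tau},
\begin{equation}
\partial_x\tau_t=\frac{(2t-r)^2-p^2}{4r}\le0,\qquad \partial_y\tau_t=\frac{(2t-p)^2-r^2}{4p}\le0 .\label{eq:grad}
\end{equation}
These agree with the derivatives of the other two pieces on the common boundaries. The Hessian in this region has diagonal entries $p^3/(2r)$ and $r^3/(2p)$, and off-diagonal entry $t^2-(p^2+r^2)/4$. Its determinant is
\[
\tfrac1{16}\big((p+r)^2-4t^2\big)\big(4t^2-(p-r)^2\big)\ge0 .
\]
The other pieces are locally affine, and a line meets the boundary hyperbolas in finitely many points. Thus $\tau_t$ is convex, and $\Lambda\le\tau_t$.

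We next show that $\Lambda(1,1)\le1-2t$. If $(x_0,y_0)$ lies in the first region, equality holds. In the third region, $\Lambda=0$ and $1/x_0+1/y_0<1$. In the middle region, \eqref{eq:grad} gives, with $p=1/x_0$ and $r=1/y_0$,
\[
1-2t-\Lambda(1,1)=\frac{(1-p-r)\big(4t^2-(p-r)^2\big)}{4pr}\ge0 .
\]
This also proves the last claim of the lemma.

Finally, $T_t=\tau_t-\tau_{1-t}$ on $[1,\infty)^2$. If $1/x+1/y\le2-2t$, then $T_t=\tau_t\ge\Lambda$. If $1/x+1/y\ge2-2t$, then $|1/x-1/y|\le2t$. Both terms are then given by the middle formula, and
\[
T_t(x,y)=(1-2t)(x+y-xy).
\]
For fixed $y$, this second case is empty or is an interval $1\le x\le x^*$, on which $T_t$ is affine in $x$. At $x^*$ we already know that $T_t\ge\Lambda$. At $x=1$ we have $T_t=1-2t\ge\Lambda(1,1)\ge\Lambda(1,y)$. Hence $T_t\ge\Lambda$ on the whole interval.
\end{proof}

\subsection{Fixed-rate quantizers}

\begin{theorem}\label{thm:fixed}
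Let $L\ge2$ and $N\ge1$ be integers. In the unit-circle setting at perfect perceptual quality, every code with $\sum_wq_wL_w\le L$ and $\sum_wL_w\le LN$ satisfies
\[
\Pb(\Delta>t)\ge\Pb(\Delta_{L,N}>t)\qquad\text{for all }t\ge0 .
\]
Consequently, the $(L,N)$ staggered code minimizes $\Eb\rho(\Delta)$ among these codes for every nondecreasing $\rho:[0,1/2]\to\Rb$.
\end{theorem}

The hypothesis holds for any code with at most $L$ messages and at most $N$ seeds, whatever the seed distribution. The single choice $\rho(z)=2-2\cos2\pi z$ recovers \cite[Thm.~4]{zou} at perfect perceptual quality and finite $N$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
It suffices to consider $0<t<1/2$. Let $\Lambda$ be the tangent plane of $\tau_t$ at $(L,LN)\in\Omega$. By Lemmas~\ref{lem:label} and \ref{lem:plane} and by \eqref{eq:moments},
\[
\Pb(\Delta>t)\ge\Eb\,T_t(x_J,y_J)\ge\Lambda(\Eb x_J,\Eb y_J)\ge\Lambda(L,LN)=\Pb(\Delta_{L,N}>t).\qedhere
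\]
\end{proof}

\subsection{Entropy-coded quantizers}

We now allow arbitrarily many messages and seeds, and require only
\begin{equation}
H(K|W)\le\ln L,\qquad H(W)\le\ln N .\label{eq:budget}
\end{equation}

\begin{theorem}\label{thm:entropy}
Let $L\ge2$ and $N\ge1$ be integers. In the unit-circle setting at perfect perceptual quality, every code satisfying \eqref{eq:budget} has the following properties.
\begin{enumerate}
\item[(a)] $D\ge2-2\gamma_{L,N}$. Equality holds only for the $(L,N)$ staggered code, up to a rotation, relabeling, and null sets.
\item[(b)] $\Eb\rho(\Delta)\ge\Eb\rho(\Delta_{L,N})$ for every continuous nondecreasing convex $\rho:[0,1/2]\to\Rb$.
\end{enumerate}
\end{theorem}

Part (a) is not a case of (b), because $2-2\cos2\pi z$ is not convex. Nor does (b) extend to all nondecreasing $\rho$. To see this, cut the circle into $L+1$ arcs whose lengths have entropy at most $\ln L$, and let the decoder resample within the arc. Then $\Pb(\Delta\le t)=2(L+1)t+O(t^2)$ as $t\to0$, whereas $\Pb(\Delta_{L,N}\le t)\le2Lt$.

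The proof of (a) uses two more lemmas. The first is proved in Appendix~\ref{app:uniform}. For $0<q\le1$ and $\mu>0$, let
\begin{equation}
G(q,\mu)\triangleq\max_{l=1,2,\dots}\big[s(1/l)s(q/l)-\mu\ln l\big].\label{eq:G}
\end{equation}

\begin{lemma}\label{lem:uniform}
Every probability vector $(p_k)$ with finite entropy $H$ satisfies $\sum_kp_ks(p_k)s(qp_k)\le G(q,\mu)+\mu H$. Equality requires the vector to be uniform on $l$ entries, where $l$ is a maximizer in \eqref{eq:G}.
\end{lemma}

Applying Lemmas~\ref{lem:label} and \ref{lem:uniform} under each seed, we obtain for every code and every $\mu>0$
\begin{equation}
\Gamma\le\mu R+\sum_wq_wG(q_w,\mu).\label{eq:master}
\end{equation}

\begin{lemma}\label{lem:S}
Let $S(u)=s(e^{-u})$ and $\kappa=S'/S$. On $[\ln2,\infty)$, the function $S^2$ is increasing and strictly concave, and $u\kappa(u)$ is decreasing. Moreover, $S(u)S(v)$ is strictly concave on $[\ln2,\infty)^2$.
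\end{lemma}

\begin{proof}
The series for the cotangent gives
\begin{equation}
\kappa(u)=1-\pi e^{-u}\cot(\pi e^{-u})=2\sum_{i\ge1}\zeta(2i)e^{-2iu}.\label{eq:kappa}
\end{equation}
Thus $\kappa'<-2\kappa$ and $0<\kappa\le\kappa(\ln2)=1$. It follows that $(S^2)''=2S^2(\kappa'+2\kappa^2)<0$ and $(u\kappa)'<\kappa(1-2u)<0$. The last claim holds because $S(u)S(v)$ is the geometric mean of $S^2(u)$ and $S^2(v)$, and the geometric mean is concave and strictly increasing in each positive argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The case $(L,N)=(2,1)$ needs a separate argument, which is given in Appendix~\ref{app:21}. Assume $(L,N)\ne(2,1)$, and put $M=LN$, $u_0=\ln L$, $v_0=\ln M$, and $\gamma=\gamma_{L,N}$.

\emph{Part (a).} The tangent plane of $S(u)S(v)$ at $(u_0,v_0)$, written in the variables $u$ and $v-u$, is $c_0+\mu u+\nu(v-u)$, where
\[
\mu=\gamma\big(\kappa(u_0)+\kappa(v_0)\big),\qquad \nu=\gamma\kappa(v_0),\qquad c_0=\gamma\big(1-u_0\kappa(u_0)-v_0\kappa(v_0)\big).
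\]
We claim that $c_0>0$. By Lemma~\ref{lem:S}, it suffices to check $(L,M)=(2,4)$ and $(3,3)$. There $u_0\kappa(u_0)+v_0\kappa(v_0)$ equals, respectively,
\[
\Big(3-\frac\pi2\Big)\ln2<0.991\qquad\text{and}\qquad 2\Big(1-\frac{\pi}{3\sqrt3}\Big)\ln3<0.87 .
\]
For every integer $l\ge1$ and every $q\in(0,1]$, we therefore have
\begin{equation}
s(1/l)s(q/l)-\mu\ln l\le c_0+\nu\ln(1/q),\label{eq:tangent}
\end{equation}
with equality exactly at $(l,q)=(L,1/N)$. For $l\ge2$ this is the strict concavity in Lemma~\ref{lem:S}. For $l=1$ the left side is zero and the right side is positive. Now \eqref{eq:master} and \eqref{eq:budget} give
\[
\Gamma\le c_0+\mu H(K|W)+\nu H(W)\le c_0+\mu\ln L+\nu\ln N=\gamma .
\]

Suppose equality holds. By the equality cases of Lemma~\ref{lem:uniform} and \eqref{eq:tangent}, every seed has probability $1/N$ and uses $L$ equally likely messages. By Lemma~\ref{lem:label}, each label has a source arc of length $1/L$ and a concentric output arc of length $1/M$. The output arcs must tile the circle, so their centers form a regular $M$-gon. The source arcs of each seed must also tile the circle, so their centers form one of the $N$ regular $L$-gons inscribed in this $M$-gon. This is the staggered code.

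\emph{Part (b).} Up to a constant, $\rho$ is a uniform limit of nonnegative combinations of the functions $(z-c)_+$ with $0\le c<1/2$. So let $\rho(z)=(z-c)_+$, and put $\delta(x,y)=\int_c^{1/2}T_t(x,y)\,\dm t$. By Lemma~\ref{lem:label}, $\Eb\rho(\Delta)\ge\Eb\delta(x_J,y_J)$. Define
\[
\Pi(x,y)=\int_c^{1/2}\tilde\tau_t(x,y)\,\dm t,\qquad
\tilde\tau_t(x,y)=\tau_t(L,M)+L\,\partial_x\tau_t(L,M)\ln\frac xL+M\,\partial_y\tau_t(L,M)\ln\frac yM .
\]
The function $\Pi$ is affine in $(\ln x,\ln y)$ with nonpositive coefficients. In particular, it is convex in $(x,y)$. By \eqref{eq:moments} and \eqref{eq:budget}, $\Eb\Pi(x_J,y_J)\ge\Pi(L,M)=\Eb\rho(\Delta_{L,N})$. It thus suffices to prove $\delta\ge\Pi$ on $[1,\infty)^2$, which we do in three steps.

First consider $\Omega$. There $\delta$ equals $\int_c^\infty\tau_t\,\dm t=\Eb(|pU+rV|-c)_+$, with $p=1/x$ and $r=1/y$. This expectation is convex in $(p,r)$ and even in each variable, so it is nondecreasing in $p,r\ge0$. It is therefore convex in $(\ln x,\ln y)$. Differentiation under the integral shows that $\Pi$ is its tangent plane at $(L,M)$ in these variables. Hence $\delta\ge\Pi$ on $\Omega$.

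Next consider the point $(1,1)$. We must show that $\int_c^{1/2}g\le0$, where $g(t)=\tilde\tau_t(1,1)-(1-2t)$. The function $g$ is continuous, and \eqref{eq:tau} describes it on three consecutive intervals.
\begin{itemize}
\item For $2t\le1/L-1/M$, we have $g(t)=2t(1-L+L\ln L)\ge0$. If $N=1$, this reduces to $g(0)=0$.
\item For $1/L-1/M\le2t\le1/L+1/M$, $g$ is quadratic with leading coefficient $LM(1-\ln LM)<0$.
\item For $1/L+1/M\le2t\le1$, we have $g(t)=2t-1\le0$.
\end{itemize}
Thus $g$ is nonnegative up to some point and nonpositive after it, and it suffices to treat $c=0$. For $y\ge x$, we have $\Eb|U/x+V/y|=1/(4x)+x/(12y^2)$. Evaluating its tangent plane in $(\ln x,\ln y)$ at the origin gives
\[
\int_0^{1/2}g=\frac{\Psi(L)}4+\frac{\Psi(LN^2)}{12}-\frac14,\qquad \Psi(z)\triangleq\frac{1+\ln z}z .
\]
This is negative, because $\Psi$ decreases on $[1,\infty)$, $3\Psi(2)+\Psi(8)<2.93$, and $4\Psi(3)<2.8$. So $\Pi(1,1)\le\delta(1,1)$. This also settles the edges $x=1$ and $y=1$, on which $\delta$ is constant and $\Pi$ is nonincreasing.

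Every remaining point has $\lambda\triangleq\sqrt{(x-1)(y-1)}\in(0,1)$. Write $(x,y)=\lambda(x_1,y_1)+(1-\lambda)(1,1)$. Then $(x_1-1)(y_1-1)=1$, that is, $1/x_1+1/y_1=1$. Apply Lemma~\ref{lem:plane} at $(x_1,y_1)$ and integrate over $t$ to get
\begin{equation}
\delta(x,y)\ge\lambda\,\delta(x_1,y_1)+(1-\lambda)\,\delta(1,1).\label{eq:cone}
\end{equation}
By the first two steps and the convexity of $\Pi$, the right side is at least $\Pi(x,y)$.
\end{proof}

For $L\ge3$, the same estimates extend the whole distortion-perception tradeoff of \cite[Thm.~4]{zou} to entropy constraints. As in that paper, let $\Phi(a,b;P)=1-a^2+\big(\sqrt{1+a^2-2ab}-\sqrt P\big)_+^2$.

\begin{corollary}\label{cor:P}
Let $L\ge3$, $N\ge1$, and $P\ge0$. Allow any reconstruction $\hat X\in\Rb^2$ whose law is within squared Wasserstein-2 distance $P$ of the law of $X$. Then the least squared error under \eqref{eq:budget} is $\Phi\big(s(1/L),s(1/(LN));P\big)$.
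\end{corollary}

\begin{proof}
The value is achieved with $L$ messages and $N$ seeds \cite[Eq.~(26)]{hussein}. For the converse we follow \cite[Prop.~2]{zou}, with new bounds on the two conditional means. Let $m\ge3$ be an integer. Lemma~\ref{lem:uniform} and \eqref{eq:tangent}, with $(L,N)=(m,1)$ and $q=1$, give $\mu_m>0$ such that
\[
\sum_kp_ks(p_k)^2\le s(1/m)^2+\mu_m(H-\ln m)
\]
for every probability vector of finite entropy $H$. Apply this under each seed with $m=L$, and to $(r_j)$ with $m=LN$. We obtain $\Eb s(p_J)^2\le s(1/L)^2$ and $\Eb s(r_J)^2\le b^2$, where $b=s(1/(LN))$.

Let $\tilde X=\Eb[X|J]$ and $a=(\Eb\|\tilde X\|^2)^{1/2}$. Let $Y$ be uniform on the circle and coupled so that $\Eb\|Y-\hat X\|^2\le P$. As in Lemma~\ref{lem:label}, $\|\tilde X\|\le s(p_J)$ and $\|\Eb[Y|J]\|\le s(r_J)$. Hence $a\le s(1/L)\le b$, and the Cauchy--Schwarz inequality gives $\Eb\|\tilde X-Y\|^2\ge1+a^2-2ab$. By orthogonality and the triangle inequality,
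\[
D=1-a^2+\Eb\|\tilde X-\hat X\|^2\ge\Phi(a,b;P).
\]
The right side is nonincreasing in $a\in[0,b]$, which completes the proof.
\end{proof}

The corollary fails for $L=2$, $N\ge2$, and $P\ge1$. Let a binary seed select a uniform three-level quantizer with probability $\ln2/\ln3$, and send nothing otherwise. The conditional mean is then a feasible reconstruction. Its error is smaller than $1-s(1/2)^2$, because $3^{16}<2^{27}$ gives
\begin{equation}
\frac{\ln2}{\ln3}\,s(1/3)^2>s(1/2)^2 .\label{eq:23}
\end{equation}

\section{Design of staggered quantizers for intermediate rates}

To reach a rate between $\ln L$ and $\ln(L+1)$ with one code, we can stagger quantizers with different numbers of levels. Let $n\ge1$ seeds of probability $q$ use $L$ levels, and let $n'\ge1$ seeds of probability $q'$ use $L+1$ levels, where $nq+n'q'=1$. We want each output arc to be concentric with its source arc, and the output arcs to tile the circle.

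For $L\ge2$, suppose that $n=a(L+1)$ and $n'=bL$ with integers $a,b$. Cut an arc of length $1/(L(L+1))$ into $a$ pieces of length $q/L$ and $b$ pieces of length $q'/(L+1)$. Repeat this pattern around the circle. The copies of each piece of the first kind form $L+1$ orbits under rotation by $1/L$. Assign each orbit to one seed as its set of output arcs, and let that seed use the concentric uniform $L$-level quantizer. Treat the pieces of the second kind in the same way, using rotation by $1/(L+1)$.

For $L=1$, no divisibility condition is needed. Give each two-level seed a pair of antipodal output arcs of length $q'/2$, all disjoint, with the concentric semicircles as source arcs. Under the other seeds, nothing is sent, and the decoder samples uniformly from the rest of the circle.

In both cases $\hat X$ is uniform. We call the result a \emph{mixed code}. It achieves
\begin{equation}
R=nq\ln L+n'q'\ln(L+1),\qquad
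\Gamma=nq\,s\Big(\frac1L\Big)s\Big(\frac qL\Big)+n'q'\,s\Big(\frac1{L+1}\Big)s\Big(\frac{q'}{L+1}\Big).\label{eq:mixed}
\end{equation}

Let $\bar D_N(R)$ be the piecewise linear function through the points $(\ln L,\,2-2\gamma_{L,N})$, $L=1,2,3,\dots$, where $L=2$ is omitted if $N=1$. It is achieved by time-sharing staggered codes, that is, by assigning them to successive samples according to a fixed schedule.

\begin{theorem}\label{thm:polygon}
In the unit-circle setting at perfect perceptual quality, let the seed be uniform on $N$ values.
\begin{enumerate}
\item[(a)] Every code satisfies $D\ge\bar D_N(R)$. The function $\bar D_N$ is convex, and each of its defining points is an extreme point. It is therefore the optimal tradeoff with time-sharing.
\item[(b)] Let $N\ge2$ and $\ln L<R<\ln(L+1)$. A single code of rate $R$ attains $\bar D_N(R)$ if and only if $NR=n\ln L+n'\ln(L+1)$ for positive integers with $n+n'=N$ such that, when $L\ge2$, $L+1$ divides $n$ and $L$ divides $n'$.
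\end{enumerate}
\end{theorem}

As $N\to\infty$, $\bar D_N$ converges to the tradeoff in \cite[Thm.~3]{zhou}. The omitted point $(L,N)=(2,1)$ is optimal among single codes by Theorem~\ref{thm:entropy}, but time-sharing improves on it.

\begin{proof}[Proof of Theorem \ref{thm:polygon}]
(a) By \eqref{eq:tangent} with $q=1/N$, each listed $L\ge2$ is the unique maximizer in $G(1/N,\mu)$ for some $\mu>0$. The same holds for $L=1$ when $\mu$ is large. For $N=1$, \eqref{eq:23} shows that $(\ln2,\gamma_{2,1})$ lies strictly below the chord joining the points with $l=1$ and $l=3$. Hence the upper concave envelope of the points $(\ln l,\gamma_{l,N})$ has exactly the listed vertices. Its slopes are positive, since $\gamma_{l,N}$ increases with $l$. Taking $\mu$ in \eqref{eq:master} to be each of these slopes proves the bound.

(b) Sufficiency follows from \eqref{eq:mixed} with $q=q'=1/N$. For necessity, let $\mu$ be the slope of the envelope between $L$ and $L+1$. These are then the only maximizers in $G(1/N,\mu)$, and \eqref{eq:master} must hold with equality. By Lemma~\ref{lem:uniform}, some $n$ seeds use $L$ equally likely messages, and the other $n'$ use $L+1$. This gives the formula for $R$, with $n,n'\ge1$.

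Now let $L\ge2$. By Lemma~\ref{lem:label}, each seed uses a uniform quantizer with concentric output arcs, and the output arcs tile the circle. Let $B$ be the union of the closed output arcs of the $L$-level seeds. It is invariant under rotation by $1/L$, and its complement is invariant under rotation by $1/(L+1)$. So $B$ is invariant under rotation by $1/(L(L+1))$. The components of $B$ are proper arcs, so this rotation permutes them in orbits of size $L(L+1)$. Each component consists of a whole number of output arcs of length $1/(LN)$. The total number $nL$ of these arcs is therefore divisible by $L(L+1)$. The same argument applies to the other $n'(L+1)$ arcs.
\end{proof}

Mixed codes also exist when $q\ne q'$. This freedom gives a strict improvement over time-sharing, with no increase in the number of seeds.

\begin{theorem}\label{thm:biased}
In the unit-circle setting at perfect perceptual quality, let the seed take at most $N\ge2$ values, with arbitrary probabilities.
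\begin{enumerate}
\item[(a)] Let $m=N-1$, and let $\xi_N$ be the unique root in $(0,\pi/(2N))$ of
\[
F(\xi)\triangleq m\sin\xi+\Big(\frac\pi2-m\xi\Big)\cos\xi=N\sin\frac\pi{2N}.
\]
For $0<\alpha\le\alpha_N\triangleq2m\xi_N/\pi$, the least squared error of a code with $R\le\alpha\ln2$ is
\[
2-\frac{8m}{\pi^2}\sin\frac{\pi\alpha}{2m},
\]
which is strictly smaller than $\bar D_N(\alpha\ln2)$. Moreover, $\alpha_N\to1$ as $N\to\infty$.
\item[(b)] If $L\ge2$ and $N=a(L+1)+bL$ for positive integers $a,b$, then some code has $\ln L<R<\ln(L+1)$ and $D<\bar D_N(R)$.
\end{enumerate}
\end{theorem}

With two seeds, part (a) covers rates up to $\alpha_2\approx0.32$ bit. As the rate tends to zero, two seeds already attain the slope $-4/(\pi\ln2)$ of the tradeoff with unlimited common randomness. The condition in (b) holds for every $N>L(L+1)$.

\begin{proof}[Proof of Theorem \ref{thm:biased}]
(a) We have $F'(\xi)=-(\pi/2-m\xi)\sin\xi<0$ on $(0,\pi/(2N)]$, and $F(0)>N\sin(\pi/(2N))>F(\pi/(2N))$. So $\xi_N$ is well defined. Also $\xi_N<\pi/6$. This is clear for $N\ge3$, and for $N=2$ it follows from $F(\pi/6)<1.407<\sqrt2$.

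Put $\xi=\pi\alpha/(2m)\le\xi_N$. The mixed code with $L=1$, $n=1$, $n'=m$, and $q'=\alpha/m$ has rate $\alpha\ln2$ and
\[
\Gamma=\frac{2\alpha}\pi\cdot\frac{\sin\xi}\xi=\frac{4m}{\pi^2}\sin\xi .
\]
Since $\xi<\pi/(2N)$, this exceeds $\alpha\gamma_{2,N}$, the correlation that corresponds to $\bar D_N(\alpha\ln2)$.

For the converse, take $\mu=2\cos\xi/(\pi\ln2)>\sqrt3/(\pi\ln2)$. Then $\mu\ln3>3\sqrt3/(2\pi)=s(1/3)$ and $\mu\ln4>1$. All terms with $l\ge3$ in \eqref{eq:G} are thus negative, and
\[
qG(q,\mu)=\frac4{\pi^2}\,\chi\Big(\frac{\pi q}2\Big)_+,\qquad \chi(z)\triangleq\sin z-z\cos\xi .
\]
The function $\chi$ is concave on $[0,\pi/2]$, with maximum $\chi(\xi)>0$. If at most $m$ seeds have $\chi(\pi q_w/2)>0$, then $\sum_w\chi(\pi q_w/2)_+\le m\chi(\xi)$. Otherwise all $N$ terms are positive, and concavity bounds their sum by
\[
N\chi\Big(\frac\pi{2N}\Big)=F(\xi_N)-\frac\pi2\cos\xi\le F(\xi)-\frac\pi2\cos\xi=m\chi(\xi).
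\]
In both cases, \eqref{eq:master} gives $\Gamma\le\mu\alpha\ln2+4m\chi(\xi)/\pi^2=(4m/\pi^2)\sin\xi$.

For fixed $\alpha\in(0,1)$, Taylor expansion gives
\[
F\Big(\frac{\pi\alpha}{2m}\Big)-N\sin\frac\pi{2N}=\frac{\pi^3(1-\alpha)^2(1+2\alpha)}{48N^2}+O(N^{-3}).
\]
Hence $\alpha_N>\alpha$ for all large $N$. Since $\alpha_N<1$, we conclude that $\alpha_N\to1$.

(b) Use the mixed code with $n=a(L+1)$ and $n'=bL$, and let $\mu$ be as in the proof of Theorem~\ref{thm:polygon}(b). At $q=q'=1/N$, we have $\Gamma-\mu R=G(1/N,\mu)$. By \eqref{eq:mixed} and the identity $zs'(z)=-s(z)\kappa(-\ln z)$, the derivative of $\Gamma-\mu R$ with respect to the mass $n'q'$ at this point is
\[
\gamma_{L,N}\,\kappa\big(\ln(LN)\big)-\gamma_{L+1,N}\,\kappa\big(\ln((L+1)N)\big).
\]
This is positive. Indeed, $\gamma_{l,N}/l^2=N\sin(\pi/l)\sin(\pi/(lN))/\pi^2$ is strictly decreasing in $l\ge2$, and so is $l^2\kappa(\ln(lN))$ by \eqref{eq:kappa}. A small increase of $q'$ therefore gives $\Gamma>\mu R+G(1/N,\mu)$, while $R$ stays between $\ln L$ and $\ln(L+1)$. This is the inequality $D<\bar D_N(R)$.
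\end{proof}

\section{Conclusion}

For the uniform source on the circle at perfect perceptual quality, staggered quantizers are optimal at fixed rate for every monotone distortion. For squared error and for nondecreasing convex angular distortions, they remain optimal when the message and the seed are both entropy coded. At intermediate rates, equally likely seeds can be strictly suboptimal. The exact tradeoff for biased seeds at the intermediate rates not covered by Theorem~\ref{thm:biased}(a) remains open.

\appendices
\section{Optimality of uniform message probabilities}\label{app:uniform}

We vary two cells at a time, as is done in the appendix of \cite{zhou} for unlimited common randomness; see also \cite{gyorgy}. The new point is that the objective is convex in the \emph{square} of the difference between the two cell sizes.

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
Let $\varphi(p)=ps(p)s(qp)+\mu p\ln p$, which is continuous on $[0,1]$ with $\varphi(0)=0$. We must bound $\sum_k\varphi(p_k)$. If $\omega$ is uniform on $[1-q,1+q]$, then $ps(p)s(qp)=\pi^{-1}\Eb\sin(\pi\omega p)$. For $0<m\le1/2$ and $0\le z\le m^2$, it follows that
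\[
\varphi(m+\sqrt z)+\varphi(m-\sqrt z)=\frac2\pi\Eb\big[\sin(\pi\omega m)\cos(\pi\omega\sqrt z)\big]+2\mu m\ln m+\mu\sum_{i\ge1}\frac{z^i}{i(2i-1)m^{2i-1}} .
\]
Here $\sin(\pi\omega m)\ge0$. The derivative of $\cos(\pi\omega\sqrt z)$ in $z$ is $-\frac12\pi^2\omega^2s(\omega\sqrt z)$, which is nondecreasing because $\omega\sqrt z\le1$. The series is strictly convex in $z$, and so the whole expression is. Any two unequal positive entries can therefore be equalized ($z=0$) or merged ($z=m^2$) so as to increase the objective strictly.

On a finite simplex a maximizer exists, and it must be uniform on its support. This proves the bound for finite vectors. For an infinite vector, merge the tail into one entry and pass to the limit. Finally, a vector with two unequal positive entries can be strictly improved, so it cannot attain the bound.
\end{proof}

\section{Theorem \ref{thm:entropy} for two levels and one seed}\label{app:21}

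Here $W$ is constant, $r_k=p_k$, and the vector $(p_k)$ has entropy $H\le\ln2$. Its largest entry $a$ is at least $e^{-H}\ge1/2$. Write $a=(1+z)/2$ and $b=(1-z)/2$, and let $\sum'$ denote a sum over the other entries.

\begin{proof}[Proof of part (a)]
By Lemma~\ref{lem:label}, $\Gamma\le\sum_kp_ks(p_k)^2$. If $z\ge1/2$, this is at most
\[
\frac1{\pi^2a}+b\le\frac4{3\pi^2}+\frac14<\frac4{\pi^2}=\gamma_{2,1}.
\]
Now let $z<1/2$. By Lemma~\ref{lem:S}, $(S^2)'\le(S^2)'(\ln2)=8/\pi^2$ on $[\ln2,\infty)$. Hence $s(p)^2\le s(b)^2+(8/\pi^2)\ln(b/p)$ for $p\le b$. Moreover,
\[
{\sum}'p_k\ln\frac b{p_k}=H+a\ln a+b\ln b\le\frac12\sum_{i\ge1}\frac{z^{2i}}{i(2i-1)}\le\frac{z^2}2\Big(1+\frac{z^2}{6(1-z^2)}\Big)\le\frac{19}{36}z^2 .
\]
The product formula for the cosine gives $\cos(\pi z/2)\le(1-z^2)(1-z^2/9)$, and so
\[
as(a)^2+bs(b)^2=\frac4{\pi^2}\frac{\cos^2(\pi z/2)}{1-z^2}\le\frac4{\pi^2}(1-z^2)\Big(1-\frac{z^2}9\Big)\le\frac4{\pi^2}\Big(1-\frac{13}{12}z^2\Big).
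\]
Together these yield $\Gamma\le(4/\pi^2)(1-z^2/36)$. Thus $\Gamma=\gamma_{2,1}$ forces $a=1/2$, and then $H\le\ln2$ forces two equally likely messages. By Lemma~\ref{lem:label}, the code is the staggered one.
\end{proof}

\begin{proof}[Proof of part (b)]
As before, take $\rho(\cdot)=(\cdot-c)_+$, and let $h(p)=\delta(1/p,1/p)$. We must show that $\sum_kp_kh(p_k)\ge h(1/2)$. For $p\le1/2$,
\[
h(p)=\Eb(p|U+V|-c)_+=\int_c^{1/2}(1-t/p)_+^2\,\dm t
\]
is convex in $p$. Put $A=h(1)-h(1/2)=\int_c^{1/2}2t(1-2t)\,\dm t\ge0$. The left derivative of $h$ at $1/2$ is $4A$, so $h(p)\ge h(1/2)-2A(1-2p)$ for $p\le1/2$. Inequality \eqref{eq:cone} depends only on Lemma~\ref{lem:plane}, and it is trivial for $\lambda\in\{0,1\}$. With $(x_1,y_1)=(2,2)$ and $\lambda=b/a$, it gives $ah(a)\ge ah(1/2)+zA$. Therefore
\[
\sum_kp_kh(p_k)\ge h(1/2)+A\Big(4{\sum}'p_k^2-(1-2z)\Big).
\]
The bracket is nonnegative if $z\ge1/2$. Let $z<1/2$ and $\eta=z/(1-z)<1$. The bound $H\le\ln2$ gives
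\[
-2{\sum}'p_k\ln(2p_k)\le(1+z)\ln(1+z)\le z+\frac{z^2}2\le(1-z)\Big(\eta+\frac{\eta^2}2\Big)\le-2b\ln(1-\eta).
\]
By Jensen's inequality,
\[
4{\sum}'p_k^2\ge2b\exp\Big({\sum}'\frac{p_k}b\ln(2p_k)\Big)\ge2b(1-\eta)=1-2z.\qedhere
\]
\end{proof}

\end{document}
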